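# A Two-Thirds Law for SGD in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the neurons of a two-layer ReLU network are spread in weight space during training by Stochastic Gradient Descent (SGD). We work in the limit where the number of neurons tends to infinity and the gradient noise remains of order one. The McKean–Vlasov diffusion proposed for this regime predicts that the neurons have a density. We show that for SGD itself, with isotropic inputs in $\mathbb R^d$, they form a random measure of dimension $2d/3+O(\sqrt d)$ at every positive time. This estimate is uniform over the target function and the initialization. We also compute the averaged Rényi dimension of every order $p>1$, which equals $2d/(p+2)+O(1)$. The proof applies more generally to mass transported by a rough gradient noise, and gives the corresponding dimensions for the gradient Kraichnan model of turbulent advection.

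## 1 Introduction

A two-layer neural network is described by the empirical distribution of its neurons. When the network is wide and the stepsize is small, SGD moves this distribution along a deterministic mean-field flow [2, 3, 4]. The gradient noise disappears in that limit, although it is widely believed to affect what the network learns.

De Bortoli, Durmus, Fontaine and Şimşekli [1] proposed a regime in which the noise survives. They model SGD by a particle system with one independent Brownian motion per neuron, and prove that it converges to a McKean–Vlasov diffusion. When the noise covariance is a multiple of the identity, this diffusion is the gradient flow of an entropy-regularized risk, and its law has a density. They illustrate the regime with histograms of the weights of ReLU networks.

In the algorithm, however, all neurons see the same sample. Gess, Gvalani and Konarovskyi [5] developed the corresponding theory with a common noise. For smooth activations the neurons are then carried by a flow of diffeomorphisms [18], so their distribution keeps the dimension it had at initialization. Neither theory covers ReLU, for which the noise is only $1/2$-Hölder as a function of the neuron. This leads to our question: *what is the dimension of the distribution of neurons that SGD produces in the stochastic regime?*

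Our main contribution is to show that it is two thirds of the input dimension, up to a lower-order error. We work with isotropic inputs, which give exactly the scalar covariance singled out in [1]. For large $d$, a smooth initialization immediately loses a third of its dimension, while an initialization supported on a circle immediately rises to the same leading value. We then determine the averaged Rényi dimensions of all orders $p>1$, with an error that stays bounded as $d$ grows. Finally, we obtain both results for gradient Kraichnan flows of arbitrary roughness.

## 2 Overparametrized ReLU Networks

For a probability measure $\mu$ on $\mathbb R^d$ with a finite first moment, set $f_\mu(x)=\int (w\cdot x)_+\,\mu(dw)$. As in [1], the output weights are fixed to $1/N$. We use the square loss, no penalty, batches of size one, and the stepsize $\gamma N^\beta$ with $\beta\in[0,1)$. With $\eta=\gamma N^{\beta-1}$, SGD reads

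$$W^k_{n+1}=W^k_n+\eta\,\big(Y_n-f_{\nu_n}(X_n)\big)\,1_{\{W^k_n\cdot X_n>0\}}X_n,\qquad \nu_n=\frac1N\sum_{k=1}^N\delta_{W^k_n}.\tag{1}$$

We make the following assumption.

**A1.** The dimension satisfies $d\ge5$, and the variables $X_n,\zeta_n,W_0^k$ below are independent.

(a) The inputs $X_n$ have a rotation-invariant law $\pi_{\mathsf X}$, with $\mathbb E|X|^2=2d$ and $\mathbb E|X|^4<\infty$.

(b) $Y_n=f^\star(X_n)+\eta^{-1/2}\zeta_n$, where $\zeta_n\sim N(0,1)$ and $f^\star$ is measurable with at most linear growth.

(c) The $W_0^k$ have a law $\mu_0$ with a finite second moment, which gives no mass to any line through the origin.

The diffusion matrix in [1] is $\eta\Sigma$, where $\Sigma$ is the covariance of the gradient of one neuron. For (1) to have a diffusion as an actual limit, $\eta$ must tend to zero while $\eta\Sigma$ stays of order one. This is what (b) ensures. By homogeneity of ReLU, it is equivalent to having labels with unit noise, and a signal and an initialization of size $\sqrt\eta$. That is the scale at which $1/\eta$ samples can detect a signal.

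Let $\mathsf H=L^2(\pi_{\mathsf X})$. Define $\sigma(w):\mathsf H\to\mathbb R^d$ and the mean field $h$ by

$$\sigma(w)g=\mathbb E\big[1_{\{w\cdot X>0\}}\,g(X)\,X\big],\qquad h(w,\mu)=\sigma(w)(f^\star-f_\mu).$$

For $w\neq0$ we have $\sigma(w)\sigma(w)^*=I$ and $\eta\Sigma\to I$. The diffusion of [1] therefore becomes

$$dU_t=h\big(U_t,\mathrm{Law}(U_t)\big)\,dt+d\mathbf B_t.\tag{2}$$

We now describe the limit of (1). Fix $T>0$. Under a reference probability $\mathbb Q$, let $Z$ be a cylindrical Brownian motion on $\mathsf H$, and let $U$ be a weak solution of

$$dU_t=\sigma(U_t)\,dZ_t,\qquad U_0\sim\mu_0.\tag{3}$$

Let $\Lambda$ be the conditional law of the path $U$ given $Z$, and let $\lambda_t$ be its time marginals. Set

$$b_t=f^\star-f_{\lambda_t},\qquad L_t=\exp\Big(\int_0^t b_u\cdot dZ_u-\frac12\int_0^t\|b_u\|^2du\Big),\qquad \mathbb P=L_T\,\mathbb Q.$$

We show below that $\mathbb P$ is a probability. Under $\mathbb P$, the process $\bar Z=Z-\int b\,dt$ is a cylindrical Brownian motion, and

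$$dU_t=h(U_t,\lambda_t)\,dt+\sigma(U_t)\,d\bar Z_t,\qquad \lambda_t=\mathrm{Law}(U_t\mid Z).\tag{4}$$

The noise term in (4) is a standard Brownian motion, as in (2). The difference lies in the correlation between neurons.

## 3 The Mean-Field Limit and Its Dimension

We first connect (4) with the algorithm. Place $W^k_n$ at time $n\eta$, interpolate linearly, and let $\boldsymbol\nu^N$ be the empirical measure of the $N$ resulting paths on $[0,T]$.

**Proposition 1.** *Assume A1. Equation (3) has a weak solution, the law of $(U,Z)$ is unique, and $\mathbb E_{\mathbb Q}L_T=1$. As $N\to\infty$, the law of $\boldsymbol\nu^N$ converges to the law of $\Lambda$ under $\mathbb P$.*

The proof is in Appendix C. Write $\underline{\dim}(\mu,w)$ and $\overline{\dim}(\mu,w)$ for the lower and upper limits of $\log\mu(B(w,r))/\log r$ as $r\to0$. Our main result is the following.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume A1 and let $t\in(0,T)$. Almost surely, for $\lambda_t$-almost every $w$,*

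$$\tfrac23d-C\sqrt d\;\le\;\underline{\dim}(\lambda_t,w)\;\le\;\overline{\dim}(\lambda_t,w)\;\le\;\tfrac23d+C\sqrt d.$$

*For almost every $t$, the upper bound improves to $\frac23d+C$.*

Thus $\lambda_t$ is carried by a set of packing dimension at most $\frac23d+C\sqrt d$, and gives no mass to sets of Hausdorff dimension less than $\frac23d-C\sqrt d$ [20, Chapter 10]. In contrast, the law of (2) has dimension $d$.

To describe how unevenly the mass is distributed, let $\rho_{t,r}$ be the density of $\lambda_t*N(0,r^2I)$. For $p>0$, $p\ne1$, define

$$\kappa_p=\inf\Big\{\kappa:\ \int_0^1 r^{\kappa}\,\mathbb E\!\int_K\rho_{t,r}(y)^p\,dt\,dy\ \frac{dr}r<\infty\ \text{ for all }K\Big\},\qquad D_p=d-\frac{\kappa_p}{p-1},\tag{5}$$

where $K$ ranges over the compact subsets of $(0,T)\times(\mathbb R^d\setminus\{0\})$. The number $D_p$ is the Rényi dimension of order $p$, averaged over noise and time. Informally, $\mathbb E\sum_Q\lambda_t(Q)^p\approx r^{(p-1)D_p}$ for a grid of cubes $Q$ of side $r$.

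**Theorem 3.** *Assume A1 and take the expectation in (5) under $\mathbb P$. For every $p_0>1$ there is a constant $C$, depending only on $p_0$, such that*

$$\Big|D_p-\frac{2d}{p+2}\Big|\le\frac{C}{p-1},\qquad 1<p\le p_0.$$

In particular, the averaged correlation dimension $D_2$ is $d/2+O(1)$. Both theorems are proved in Appendix D. For finite networks, they have the following consequence.

**Corollary 4.** *Assume A1 and fix $t\in(0,T)$ and $\vartheta\in(0,1)$. Let $\mathcal N_N(r)$ be the least number of balls of radius $r$ that together contain at least $\vartheta N$ neurons at iteration $\lfloor t/\eta\rfloor$. For an absolute constant $C$,*

$$\lim_{r\to0}\ \limsup_{N\to\infty}\ \Pr\Big(\Big|\frac{\log\mathcal N_N(r)}{\log(1/r)}-\frac{2d}3\Big|>C\sqrt d\Big)=0.$$

*Proof.* Let $\mathcal N(\vartheta,r)$ be the same covering number for $\lambda_t$, and fix $0<\vartheta_1<\vartheta<\vartheta_2<1$. By Proposition 1 and Skorokhod's representation, we may assume that $\nu_{\lfloor t/\eta\rfloor}\to\lambda_t$ almost surely. For fixed $r$ and large $N$,

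$$\mathcal N(\vartheta_1,2r)\le\mathcal N_N(r)\le\mathcal N(\vartheta_2,r/2).$$

Let $s_\pm=\frac23d\pm(C+1)\sqrt d$, with $C$ from Theorem 2. There are sets $E$ of $\lambda_t$-measure arbitrarily close to one on which $r^{s_+}\le\lambda_t(B(w,r))\le r^{s_-}$, uniformly for small $r$. A maximal $r/2$-separated subset of $E$ has $O(r^{-s_+})$ points. A ball of radius $2r$ that meets $E$ has mass $O(r^{s_-})$. These two facts bound the outer covering numbers and give the claim, after increasing $C$. ∎

Here is an informal explanation of the constant. Observe a neuron $w$ through Gaussian noise of size $r$, call the observation $y$, and draw a second neuron $w'$ from the posterior. Put $G=(w-y)/r$, $G'=(w'-y)/r$ and $z=G-G'$. If the measure has dimension $D$, one expects $|G|^2\approx d$ and $G\cdot G'\approx d-D$. The entropy at scale $r$ changes at a rate proportional to

$$\frac{|z|}{r}\Big(G\cdot G'+\frac{(G\cdot z)(G'\cdot z)}{|z|^2}\Big)\approx\frac{\sqrt{2D}}r\Big((d-D)-\frac D2\Big).$$

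The first term spreads the neurons and the second compresses them. Since this entropy is only $O(\log(1/r))$, the two must cancel, which gives $D=2d/3$.

**Relation to existing results.** The theorems of [1] concern a particle system with independent noises and are not contradicted here. Our results show that this system does not describe the joint distribution of the neurons of SGD. The fact that nearby ReLU neurons are separated by the inputs on which their gates disagree is also used in [21]. Fractal dimensions have been studied for trajectories of SGD [13] and for the stationary law of the whole parameter vector [14]. Our object is the distribution of neurons within a single run.

The construction of $\lambda_t$ as a conditional law is due to Le Jan and Raimond [7], who showed that rough flows can split point masses. Proposition 1 combines their approach with the change of measure used in nonlinear filtering. For compressible Kraichnan flows, dissipation, regularization and Richardson's law are proved in [8]. Dimensions of the equilibrium measures of *smooth* random flows are given by Lyapunov exponents [9], and their multifractal spectra are studied in [10]. That approach needs a linearized flow, which does not exist here. For rough flows, the physics literature provides the two-point exponent [6] and expansions of integer moments for small roughness exponent [11]. Expanding in large dimension also originates in that literature [12]. We know of no earlier rigorous determination of the leading-order dimension for a rough compressible flow.

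Our proof uses the link between dimension and estimation in Gaussian noise [15]. Its concentration step is inspired by overlap concentration in spin glasses and Bayesian inference [16, 17].

The proof also covers the gradient Kraichnan model. For $\xi\in(0,2)$, consider a Gaussian velocity field, white in time, with spatial covariance

$$\mathsf C(z)=c\int e^{ik\cdot z}\,(1+|k|^2)^{-(d+\xi)/2}\,\frac{kk^\top}{|k|^2}\,dk,\qquad \mathsf C(0)=I.$$

**Theorem 5.** *Let $d\ge5$. Let $\lambda_t$ be the conditional law, given this field, of an advected particle whose initial position has a bounded density. Then the conclusions of Theorems 2 and 3 hold with $2d/(2+\xi)$ in place of $2d/3$ and $2d/(2+p\xi)$ in place of $2d/(p+2)$. The constants now also depend on $\xi$.*

For $p=2$ this agrees with the value $(d-\xi^2)/(1+\xi)$ given by the two-point calculation of [6].

## 4 Conclusion

In the stochastic regime, SGD places the neurons of a wide ReLU network on a random set of about two thirds of the ambient dimension. Our statements take $N\to\infty$ before $r\to0$, and the constants are not computed, so the bounds are informative for large $d$. The exact dimension for fixed $d$, its dependence on an anisotropic input covariance, and the case of a trained output layer remain open.

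## A Preliminaries

### A.1 Notation

We write $\mu[\varphi]=\int\varphi\,d\mu$ and use the Frobenius norm for matrices. Fix an orthonormal basis $(g_j)$ of $L^2(\pi_{\mathsf X})$ made of smooth compactly supported functions. We identify $Z$ with its coordinates $Z^j=Z(g_j)$, which are independent real Brownian motions.

### A.2 Conditional laws

We recall the construction of [7, Section 3]. It uses only that $\sigma(w)\sigma(w)^*=I$ for $w\ne0$, so it also applies to Theorem 5.

Let $U$ be a Brownian motion started from $\mu_0$, and let $\tilde Z$ be an independent cylindrical Brownian motion. Set

$$dZ=\sigma(U)^*dU+\big(I-\sigma(U)^*\sigma(U)\big)\,d\tilde Z.$$

By Lévy's theorem, $(U,Z)$ is a weak solution of (3).

For any weak solution, the increments of $Z$ after time $t$ are independent of $(U,Z)|_{[0,t]}$. Hence the conditional law of $U|_{[0,t]}$ given $Z$ depends only on $Z|_{[0,t]}$. This has two consequences.

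First, conditioning Itô's formula on $Z$ gives, for $\varphi\in C^2$ with bounded second derivatives (and bounded gradient if $\mu_0$ has no second moment),

$$d\lambda_t[\varphi]=\tfrac12\lambda_t[\Delta\varphi]\,dt+\lambda_t[\sigma^*\nabla\varphi]\cdot dZ_t.\tag{6}$$

Second, call $(U,U',Z)$ a *pair* if $U$ and $U'$ both solve (3) in a common filtration, with the same $Z$ and with $(U_0,U_0')\sim\mu_0^{\otimes2}$. Two copies of $U$ that are conditionally independent given $Z$ form a pair.

## B Technical results

In Lemmas 6 and 7 we assume A1. Set $A(w,w')=I-\sigma(w)\sigma(w')^*$.

**Lemma 6.** *Let $K\subset\mathbb R^d\setminus\{0\}$ be compact, and let $\Pi_y$ be the orthogonal projection onto $y^\perp$. For $y\in K$ and $u,u'\in\mathbb R^d$, with $z=\Pi_y(u-u')$,*

$$\Big|A(y+u,y+u')-\frac1{\pi|y|}\Big(|z|\,\Pi_y+\frac{zz^\top}{|z|}\Big)\Big|\le C_K(|u|+|u'|)^2.$$

*Proof.* Let $e,e'$ be the directions of $w,w'$ and let $\theta$ be their angle. Let $\mathbf m$ and $\mathbf n$ be the unit vectors along $e+e'$ and $e-e'$. In the plane of $w$ and $w'$, both gates are open on a sector of angle $\pi-\theta$ centred on $\mathbf m$. Integration in polar coordinates gives

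$$A(w,w')=\frac1\pi\big(\theta I+\sin\theta\,(\mathbf n\mathbf n^\top-\mathbf m\mathbf m^\top)\big).\tag{7}$$

Put $\ell=|u|+|u'|$. The claim is trivial when $\ell\ge|y|/2$. Otherwise $v=e-e'$ equals $z/|y|+O(\ell^2)$, both $\theta$ and $\sin\theta$ equal $|v|+O(|v|^3)$, and $\mathbf m=y/|y|+O(\ell)$. The result follows because $v\mapsto vv^\top/|v|$ is Lipschitz. ∎

**Lemma 7.** *Let $s=d/20$. All pairs have the same law, and $\mathbb E|U_t\wedge U_t'|^{-s}\le C_d\,t^{-s}$ for $t>0$.*

*Proof.* Put $\omega=U\wedge U'$. By A1(c), $\omega_0\neq0$ almost surely. Since $x\wedge x=0$, there is no Itô correction, and $\omega$ is a local martingale with integrand $x\mapsto x\wedge v(x)$, where

$$v(x)=1_{\{U\cdot x>0\}}U'-1_{\{U'\cdot x>0\}}U.$$

Let $V=\|v\|^2_{\mathsf H}$. The inputs that open exactly one gate give

$$V\ge\frac{\theta}{2\pi}\big(|U|^2+|U'|^2\big)\ge|\omega|/\pi.$$

Decompose $x=x_P+x_\perp$ along the plane of $U,U'$ and its complement. Then $x_P\wedge v$ is parallel to $\omega$, and $x_\perp\wedge v$ is orthogonal to it. The vector $v$ depends only on the direction of $x_P$, which is independent of $(|x_P|,x_\perp)$. Hence the quadratic variation of $\omega$ has rate at most $4V$ along $\omega$, and total rate $2(d-2)V$ in the orthogonal directions. The drift of $|\omega|^{-s}$ is therefore at most

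$$-s(d-4-2s)\,V|\omega|^{-s-2}\le-c\,|\omega|^{-s-1},\qquad c>0.$$

Condition on the initial values. The process $|\omega_t|^{-s}+c\int_0^t|\omega|^{-s-1}$ is a nonnegative local supermartingale, so $\omega$ never vanishes. By Jensen's inequality, the conditional mean $M(t)$ of $|\omega_t|^{-s}$ satisfies $M(t)+c\int_u^tM^{1+1/s}\le M(u)$ for $u\le t$. This gives $M(t)\le(s/ct)^s$, whatever the initial values.

On $\{w\wedge w'\neq0\}$ the diffusion matrix of $(U,U',Z^1,\dots,Z^j)$ is smooth. This follows from (7) and, for the entries $\sigma(w)g_i$, from a rotation of the domain of integration. A smooth nonnegative matrix has a locally Lipschitz square root [19, Theorem 5.2.3]. The martingale problem thus has a unique solution until it leaves this set, which never happens. Since $j$ is arbitrary, the law of a pair is unique. ∎

For $\xi\in(0,2)$, define on the cone $\{a,a'\ge0,\ q^2\le aa'\}$

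$$F(a,a',q)=(a+a'-2q)^{\xi/2}\Big(q-\xi\,\frac{(a-q)(a'-q)}{a+a'-2q}\Big).$$

If $a=|u|^2$, $a'=|u'|^2$, $q=u\cdot u'$ and $z=u-u'$, then

$$F(a,a',q)=u^\top\big(|z|^\xi I+\xi|z|^{\xi-2}zz^\top\big)u'.\tag{8}$$

So $F$ is continuous, homogeneous of degree $1+\xi/2<2$, and smooth where $z\neq0$.

**Lemma 8.** *Let $c_0\in(0,1)$ and $0\le j\le1-c_0$. Let $T_j$ be the affine function tangent to $F$ at $(1,1,j)$, and put $\ell=|a-1|+|a'-1|$. There is $C=C(\xi,c_0)$ such that, on the whole cone,*

$$-C\big(\ell^2+(q-j)^2\big)\le F-T_j\le C\ell^2.$$

*Proof.* The lower bound follows from Taylor's formula near $(1,1,j)$ and from subquadratic growth elsewhere.

For the upper bound, note that

$$F(1,1,1-u)=2^{\xi/2}\big(u^{\xi/2}-(1+\xi/2)u^{1+\xi/2}\big)$$

is strongly concave on $[0,2]$. Thus $(F-T_j)(1,1,q)\le-c(q-j)^2$. In a fixed neighbourhood of $(1,1,j)$ we get

$$F-T_j\le-c(q-j)^2+C\ell\,(\ell+|q-j|)\le C'\ell^2.$$

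Outside this neighbourhood, if $\ell$ is small enough, then $|q-j|$ is bounded below and $F-T_j<0$ by uniform continuity. If $\ell$ is bounded below, use $|q|\le(a+a')/2$ and subquadratic growth. ∎

## C Convergence of SGD

*Proof of Proposition 1.* Existence was shown in Appendix A.2. By Lemma 7, the law of $(U,Z)$ is unique, and in every pair $U$ and $U'$ are conditionally independent given $Z$, with law $\Lambda$.

*Step 1: change of measure.* Put $b^N_n=f^\star-f_{\nu_n}$ and $R_n=\zeta_n+\sqrt\eta\,b^N_n(X_n)$. Then (1) becomes

$$W^k_{n+1}=W^k_n+\sqrt\eta\,R_n1_{\{W^k_n\cdot X_n>0\}}X_n.$$

Let $\mathbb Q_N$ be the law under which the $R_n$ are standard Gaussian variables, independent of each other, of the inputs and of the initialization. The true law $\mathbb P_N$ has density $L^N$ with respect to $\mathbb Q_N$, where

$$\log L^N=\sum_{n<T/\eta}\Big(\sqrt\eta\,b^N_n(X_n)R_n-\frac\eta2\,b^N_n(X_n)^2\Big).\tag{9}$$

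We have $|b^N_n(x)|\le C(1+|x|)(1+\nu_n[|\cdot|])$. Grönwall's lemma then bounds the second moments of the neurons under $\mathbb P_N$, uniformly in $N$. Hence

$$\mathbb E_{\mathbb Q_N}[L^N\log L^N]=\frac\eta2\sum_{n<T/\eta}\mathbb E_{\mathbb P_N}\|b^N_n\|^2$$

is bounded, and the densities $L^N$ are uniformly integrable.

*Step 2: convergence under $\mathbb Q_N$.* Let $Z^{N,j}$ interpolate the partial sums of $\sqrt\eta\,R_ng_j(X_n)$. The sequences defining $W^1$, $W^2$ and $Z^{N,j}$ are martingales whose increments have fourth moments $O(\eta^2)$. Their interpolations are tight, and every limit $(U,U',Z)$ is a continuous martingale.

Both $U$ and $U'$ are Brownian motions. They avoid the origin, which is the only discontinuity of $\sigma$. All brackets therefore pass to the limit. In particular, $Z$ is a cylindrical Brownian motion, and $U-U_0-\sum_{i\le j}\int\sigma(U)g_i\,dZ^i$ has total quadratic variation $\int\sum_{i>j}|\sigma(U)g_i|^2dt$, which tends to zero as $j\to\infty$. The same holds for $U'$, so the limit is a pair.

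Tightness of $W^1$ implies tightness of $\boldsymbol\nu^N$. Let $(\boldsymbol\nu,Z)$ be a limit of $(\boldsymbol\nu^N,Z^N)$, and let $\Phi$ be a bounded continuous function of a path. Exchangeability gives

$$\mathbb E\big[\boldsymbol\nu[\Phi]\mid Z\big]=\Lambda[\Phi],\qquad \mathbb E\,\boldsymbol\nu[\Phi]^2=\mathbb E\,\Phi(U)\Phi(U')=\mathbb E\,\Lambda[\Phi]^2.$$

Hence $\boldsymbol\nu=\Lambda$ almost surely.

*Step 3: convergence of the densities.* The map $\mu\mapsto f_\mu\in\mathsf H$ is Lipschitz for the 1-Wasserstein distance. With the second-moment bounds, this shows that $b^N$ converges to $b$ at finitely many times, jointly with $(\boldsymbol\nu^N,Z^N)$. It also gives $\mathbb E\|b^N_n-b^N_{n'}\|^2\le C\eta|n-n'|$.

The functions $x\mapsto(e\cdot x)_+$, $|e|=1$, form a compact subset of $\mathsf H$. So the projection of $b^N_n$ onto $g_1,\dots,g_j$ approximates it in mean square, uniformly in $n$ and $N$. The same two estimates hold for $b$.

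By the martingale isometry, the first sum in (9) is uniformly approximated in $L^2$ by finite sums of coordinates of $b^N$ times increments of $Z^N$. It therefore converges jointly to $\int_0^T b\cdot dZ$. In the second sum we may replace $b^N_n(X_n)^2$ by $\|b^N_n\|^2$. Indeed, the error is a martingale with bracket at most $C\eta\max_n(1+\nu_n[|\cdot|])^4$, which tends to zero in probability. The resulting Riemann sum converges to $\frac12\int_0^T\|b\|^2dt$.

Thus $(\boldsymbol\nu^N,L^N)$ converges in law to $(\Lambda,L_T)$. Uniform integrability gives $\mathbb E_{\mathbb Q}L_T=1$ and the convergence under $\mathbb P_N$. ∎

## D Dimension of mass transported by a rough gradient noise

### D.1 Main result

Fix $d\ge5$ and $\xi\in(0,2)$. Let either $e_y=y/|y|$ for all $y\ne0$, or $e_y=0$ for all $y$, and put $\Pi_y=I-e_ye_y^\top$. Consider an adapted, weakly continuous process $(\lambda_t)_{t\le T}$ of probability measures on $\mathbb R^d$.

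**B1.** There is a bounded measurable matrix function $A$ such that the following hold.

(a) For $\varphi\in C_b^2$, the process $\lambda_t[\varphi]-\frac12\int_0^t\lambda_u[\Delta\varphi]\,du$ is a martingale whose bracket has rate

$$\iint\nabla\varphi(w)^\top\big(I-A(w,w')\big)\nabla\varphi(w')\,\lambda_t(dw)\lambda_t(dw').$$

(b) There is a smooth $\alpha>0$ on $\mathbb R^d\setminus\{0\}$ such that, locally uniformly in $y\neq0$ and for all $u,u'$, with $z=\Pi_y(u-u')$,

$$A(y+u,y+u')=\alpha(y)\big(|z|^\xi\Pi_y+\xi|z|^{\xi-2}zz^\top\big)+O\big((|u|+|u'|)^2\big).$$

(c) For each compact $K\subset\mathbb R^d$, the quantity $\mathbb E\iint_{K^2}|w-w'|^{-d/20}\lambda_t(dw)\lambda_t(dw')$ is locally bounded in $t\in(0,T)$.

The constants in B1 may depend on $d$. Those in the next theorem depend neither on $d$ nor on the constants in B1.

**Theorem 9.** *Assume B1 and define $D_p$ by (5).*

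*(i) If $1<p\le p_0$, then $\big|D_p-\frac{2d}{2+p\xi}\big|\le C(\xi,p_0)/(p-1)$.*

*(ii) If $1-d^{-1/2}\le p<1$, then $D_p\le\frac{2d}{2+p\xi}+C(\xi)$.*

*(iii) The conclusions of Theorem 2 hold with $2d/(2+\xi)$ in place of $2d/3$, and with $C=C(\xi)$.*

*Proof.* Put $\varepsilon=p-1$.

*Step 1: notation and rough bounds.* Let $\phi_r$ be the density of $N(0,r^2I)$, and write $\rho=\rho_{t,r}(y)$. Let $\langle\cdot\rangle$ denote the average over two independent points $w,w'$ with law $\phi_r(y-w)\lambda_t(dw)/\rho$. Set

$$G=\frac{w-y}r,\qquad G'=\frac{w'-y}r,\qquad g=\langle G\rangle,\qquad S=\langle GG^\top\rangle-gg^\top,\qquad H=S-I.$$

Note that $S$ is positive semidefinite. With $\partial=r\nabla_y$ and $\mathcal S=r\partial_r$, direct differentiation gives

$$\partial\log\rho=g,\qquad\partial g=H,\qquad\mathcal S\log\rho=\operatorname{Tr}H+|g|^2,\qquad\mathcal Sg=g+\partial\,\mathcal S\log\rho.\tag{10}$$

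Comparing Gaussian kernels gives $\rho_{t,r}\langle(1+|G|)^k\rangle\le C\rho_{t,2r}$ for every $k$. It follows, using Jensen's inequality when $p<1$, that

$$\rho_{t,r}^p\,\langle(1+|G|)^k\rangle\le C_{d,p,k}\,\rho_{t,2r}^p.\tag{11}$$

Call a function *moderate* if it is bounded by $C\langle(1+|G|)^k\rangle$, locally uniformly in $y\ne0$. Polynomials in the moments of $G$ are moderate, and so are their derivatives under $\partial$ and $\mathcal S$.

By B1(c), $\lambda_t$ has no atoms. So for a large enough $K$, the integral $\mathbb E\int_K\rho$ stays bounded away from zero as $r\to0$. Jensen's inequality and $\rho\le r^{-d}$ then give $0\le D_p\le d$.

Next, $\int\phi_r(y-w)\phi_r(y-w')\,dy\le Cr^{s-d}|w-w'|^{-s}$ with $s=d/20$. The mass at distance at least one from $y$ contributes a bounded amount to $\rho$. Hence B1(c) gives $\mathbb E\int_K\rho^2\le Cr^{s-d}$. Using Hölder's inequality for $p\le2$, and $\rho^p\le r^{-(p-2)d}\rho^2$ for $p\ge2$, we obtain

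$$D_p\ge\frac d{20p}\qquad(p>1).\tag{12}$$

*Step 2: a measure tilted at the critical exponent.* Fix $0<\delta<\min(1,2-\xi,|\varepsilon|)$. By the definition of $\kappa_p$, the integral in (5) diverges at $\kappa=\kappa_p-\delta$ for some $K$. Choose a smooth $\chi\ge1_K$ with compact support in $(0,T)\times(\mathbb R^d\setminus\{0\})$. Choose also a smooth $\chi_1(r)\geq 0$, equal to one near zero and vanishing for $r\ge1/2$. For $r_0>0$, put

$$\psi(r)=r^{\kappa_p-\delta}\Big(\frac r{r+r_0}\Big)^{2\delta},\qquad\kappa(r)=\mathcal S\log\psi\in[\kappa_p-\delta,\kappa_p+\delta].$$

Define a normalized expectation by

$$\mathsf E[f]=\frac1{M(r_0)}\,\mathbb E\iiint\langle f\rangle\,\rho^p\,\chi(t,y)\,\chi_1(r)\,\psi(r)\,dt\,dy\,\frac{dr}r.$$

Since $\psi\le r_0^{-2\delta}r^{\kappa_p+\delta}$, the mass $M(r_0)$ is finite, and by (11) every moderate function is integrable. By monotone convergence, $M(r_0)\to\infty$ as $r_0\to0$.

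We write $\approx$ for equality up to an error that vanishes as $r_0\to0$, with $d$ and $p$ fixed. Consider an integral against $\rho^p\psi\,dt\,dy\,dr/r$ of a moderate function, compactly supported in $(t,y)$, times an extra factor $r^{\delta'}$ with $\delta'>\delta$. By (11) and the definition of $\kappa_p$, its expectation is bounded uniformly in $r_0$. It is therefore negligible after division by $M(r_0)$. This covers all terms below in which a derivative falls on $\chi$, $\chi_1$ or $e_y$.

*Step 3: the balance equation.* By B1(a), Itô's formula and (10),

$$\partial_t\,\mathbb E\rho^p=\frac12\Delta_y\mathbb E\rho^p-\frac{p\varepsilon}{2r^2}\,\mathbb E\big[\rho^p\langle G^\top A(w,w')G'\rangle\big].\tag{13}$$

The local martingale term has a bounded bracket for fixed $r$, by (11) with exponent $2p$, so it has mean zero. Set

$$a=|\Pi_yG|^2,\qquad a'=|\Pi_yG'|^2,\qquad q=\Pi_yG\cdot\Pi_yG'.$$

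By B1(b) and (8),

$$G^\top A(w,w')G'=\alpha(y)\,r^\xi F(a,a',q)+O\big(r^2(|G|+|G'|)^4\big).$$

Integrate (13) against $r^{2-\xi}\psi\chi_1\chi/\alpha\;dt\,dy\,dr/r$, and move the derivatives in $t$ and $y$ onto $\chi/\alpha$. Every term except the one containing $F$ has an extra factor $r^{2-\xi}$. Hence

$$\mathsf E\,F(a,a',q)\approx0.\tag{14}$$

*Step 4: integration by parts in position and scale.* Let $V$ be a vector field and $f$ a function, both moderate with moderate derivatives. Integration by parts in $y$ gives

$$\mathsf E[\partial\cdot V+p\,g\cdot V]\approx0.\tag{15}$$

Integration by parts in $\log r$ gives $\mathsf E[(\kappa(r)+p\,\mathcal S\log\rho)f+\mathcal Sf]\approx0$. There is no boundary term at $r=0$, because the integrand and its derivative are both integrable against $dr/r$. Combining this with (10), and with (15) for $V=fg$, yields

$$\mathsf E\big[(\kappa(r)-p\varepsilon|g|^2)f+\mathcal Sf-p\,g\cdot\partial f\big]\approx0.\tag{16}$$

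Finally, take $V=\langle\Phi(G)\rangle$ in (15), where $\Phi$ is a polynomial vector field whose coefficients may depend smoothly on $y$. This gives

$$\mathsf E\big[(G+\varepsilon G')\cdot\Phi(G)-\operatorname{div}\Phi(G)\big]\approx0.\tag{17}$$

*Step 5: concentration.* From now on, $c$, $C$ and $O(\cdot)$ depend only on $\xi$ and $p_0$, and $r_0$ is taken small enough. Define

$$J=\mathsf E|g|^2=\mathsf E[G\cdot G']\ge0,\qquad m=d-\varepsilon J,\qquad\bar D=m-J=d-pJ.$$

Taking $f=1$ in (16) gives $|p\varepsilon J-\kappa_p|\le\delta+o(1)$. Therefore

$$|\bar D-D_p|\le2,\qquad J\le Cd,\qquad |m|\le Cd.\tag{18}$$

Next take $f=|g|^2$ in (16). By (10),

$$\mathcal Sf-p\,g\cdot\partial f=2|g|^2+2g\cdot\partial\operatorname{Tr}H+(4-2p)\,g^\top Hg.$$

By (15) with $V=Hg$, we have $\mathsf E[g\cdot\partial\operatorname{Tr}H]\approx-\mathsf E[|H|^2+p\,g^\top Hg]$. Substituting, and using $H=S-I$,

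$$p\varepsilon\,\mathsf E|g|^4+2\,\mathsf E|H|^2+4\varepsilon\,\mathsf E[g^\top Sg]\approx\mathsf E\big[(\kappa(r)+2+4\varepsilon)|g|^2\big].$$

Since $\kappa(r)\le p\varepsilon J+2\delta+o(1)$, it follows that

$$p\varepsilon\operatorname{Var}(|g|^2)+2\,\mathsf E|H|^2+4\varepsilon\,\mathsf E[g^\top Sg]\le Cd.$$

For $p>1$ all three terms are nonnegative. Also $\langle(G\cdot G')^2\rangle=|S|^2+2g^\top Sg+|g|^4$ and $|S|^2\le2|H|^2+2d$. We conclude that

$$\operatorname{Var}(G\cdot G')\le Cd/\varepsilon\qquad(p>1).\tag{19}$$

Identity (17) with $\Phi=G$ gives $\mathsf E|G|^2\approx m$. With $\Phi=(|G|^2-m)G$ it gives

$$\mathsf E(|G|^2-m)^2+\varepsilon\,\mathsf E\big[(|G|^2-m)(G\cdot G'-J)\big]\approx2m.$$

Hence $\mathsf E(|G|^2-m)^2\le4m+\varepsilon^2\operatorname{Var}(G\cdot G')+o(1)$. In case (i), apply (19). In case (ii), use $\varepsilon^2\le1/d\le1/5$ and

$$\operatorname{Var}(G\cdot G')\le\mathsf E|G|^4\le2m^2+2\,\mathsf E(|G|^2-m)^2.$$

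In both cases $\mathsf E(|G|^2-m)^2\le Cd$.

It remains to remove the component $G_1=e_y\cdot G$, when $e_y\neq0$. Put $g_1=\langle G_1\rangle$. Use (15) with $V=g_1^3e_y$, together with $H\succeq-I$. This gives $p\,\mathsf Eg_1^4\le3\,\mathsf Eg_1^2+o(1)$, so $\mathsf Eg_1^4\le C$. Then (17) with $\Phi=G_1^3e_y$ gives

$$\mathsf EG_1^4\le3\,\mathsf EG_1^2+|\varepsilon|\,(\mathsf EG_1^4)^{3/4}(\mathsf Eg_1^4)^{1/4}+o(1),$$

so $\mathsf EG_1^4\le C$. Since $a=|G|^2-G_1^2$ and $q=G\cdot G'-G_1G_1'$, we have shown that

$$\mathsf Ea=m+O(1),\qquad\mathsf Eq=J+O(1),\qquad\mathsf E(a-m)^2\le Cd.\tag{20}$$

The same holds for $a'$. In case (i) we also have $\mathsf E(q-J)^2\le Cd/\varepsilon$.

*Step 6: proof of (i) and (ii).* Since $0\le D_p\le d$, we may assume that $d$ is large. We may also assume that $\bar D\ge cd$. In case (i) this follows from (12) and (18). In case (ii) there is nothing to prove unless $D_p\ge2d/(2+p\xi)$, and then it follows from (18).

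Thus $cd\le m\le Cd$, and $J/m$ stays bounded away from one. Apply Lemma 8 at the point $(a,a',q)/m$, with $j=J/m$. By homogeneity, (14) and (20),

$$F(m,m,J)\ge-Cd^{\xi/2}\quad\text{in both cases},\qquad F(m,m,J)\le Cd^{\xi/2}/\varepsilon\quad\text{in case (i)}.$$

On the other hand,

$$F(m,m,J)=(2\bar D)^{\xi/2}\Big(J-\frac\xi2\bar D\Big)=(2\bar D)^{\xi/2}\,\frac{2+p\xi}{2p}\Big(\frac{2d}{2+p\xi}-\bar D\Big).$$

Together with (18), this proves (i) and (ii).

*Step 7: proof of (iii).* In this step, multiplicative constants may again depend on $d$. By (11) and (13), $|\partial_t\mathbb E\rho_{t,r}^p|\le Cr^{-2}\,\mathbb E\rho_{t,2r}^p$. For fixed $t$ this gives

$$\mathbb E\rho_{t,r}(y)^p\le C_t\,r^{-2}\int_{t/2}^t\mathbb E\rho_{u,2r}(y)^p\,du.$$

So for $\kappa>\kappa_p+2$, almost surely, for every compact $K\subset\mathbb R^d\setminus\{0\}$,

$$\int_0^1r^\kappa\int_K\rho_{t,r}^p\,dy\,\frac{dr}r<\infty.\tag{21}$$

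We have $\rho_{t,r}(y)\ge cr^{-d}\lambda_t(B(y,r))$. Moreover $B(w,r/2)\subset B(y,r)\subset B(w,2r)$ whenever $|y-w|<r/2$. For a compact $K'$ in the interior of $K$ and small $r$, Fubini's theorem therefore gives

$$\int_K\rho_{t,r}^p\,dy\ge c\int_{K'}\big(r^{-d}\lambda_t(B(w,r'))\big)^\varepsilon\,\lambda_t(dw),$$

where $r'=r/2$ if $\varepsilon>0$ and $r'=2r$ if $\varepsilon<0$. Combine this with (21) and the monotonicity of $r\mapsto\lambda_t(B(w,r))$. For $\lambda_t$-almost every $w$, the quantity $r^\kappa(r^{-d}\lambda_t(B(w,r)))^\varepsilon$ is then bounded as $r\to0$. Letting $\kappa$ decrease to $\kappa_p+2$, we obtain

$$\underline{\dim}(\lambda_t,w)\ge D_p-\frac2\varepsilon\quad(\varepsilon>0),\qquad\overline{\dim}(\lambda_t,w)\le D_p+\frac2{|\varepsilon|}\quad(\varepsilon<0).$$

Take $\varepsilon=\pm d^{-1/2}$ and apply (i) and (ii). This gives the two-sided bound.

For almost every $t$, (21) holds for all $\kappa>\kappa_p$, directly from (5). The term $2/|\varepsilon|$ is then absent, and (ii) with $\varepsilon=-1/d$ gives the improved upper bound. ∎

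### D.2 Proofs of the main results

*Proof of Theorem 2.* Under $\mathbb Q$, assumption B1 holds with $\xi=1$ and $e_y=y/|y|$. Part (a) is (6), and part (b) is Lemma 6. Part (c) follows from Lemma 7, applied to conditionally independent copies, because $|w\wedge w'|\le|w|\,|w-w'|$. Theorem 9(iii) gives the result $\mathbb Q$-almost surely, hence $\mathbb P$-almost surely. ∎

*Proof of Theorem 3.* Theorem 9(i) gives the result under $\mathbb Q$, for every horizon. To transfer it to $\mathbb P$, we bound the moments of $L$ and $1/L$.

Apply (6) to $\varphi=|\cdot|^2$, and note that $\sigma(w)^*w$ is the function $x\mapsto(w\cdot x)_+$. This gives

$$-2\int_0^Tf_{\lambda_t}\cdot dZ_t=\mu_0[|\cdot|^2]+dT-\lambda_T[|\cdot|^2].$$

Hence $L_T\le C\exp Z_T(f^\star)$, so $L_T$ has all positive moments under $\mathbb Q$.

Next, $\|b_t\|\le C+\mathbb E_{\mathbb Q}[\,|U_t-U_0|\mid Z]$, and $U-U_0$ is a Brownian motion. The Cauchy–Schwarz and Jensen inequalities show that, for each $k$ and small enough $T'\le T$,

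$$\mathbb E_{\mathbb Q}L_{T'}^{-k}\le\Big(\mathbb E_{\mathbb Q}\exp\Big[(2k^2+k)\int_0^{T'}\|b_t\|^2dt\Big]\Big)^{1/2}<\infty.$$

Take $k=pd+1$, and let $\Theta=\int_K\rho_{t,r}^p\,dt\,dy\le Cr^{-pd}$. Splitting on the event $\{L_T>1/r\}$ gives

$$\mathbb E_{\mathbb P}\Theta\le r^{-1}\mathbb E_{\mathbb Q}\Theta+C.$$

If $K$ involves only times less than $T'$, splitting on $\{L_{T'}<r\}$ gives the same inequality with $\mathbb P$ and $\mathbb Q$ exchanged. The exponents are nonnegative for $p>1$. Indicating the measure and the horizon, we therefore have

$$\kappa_p^{\mathbb Q}(T')-1\le\kappa_p^{\mathbb P}(T)\le\kappa_p^{\mathbb Q}(T)+1.$$

This changes the bound on $D_p$ by at most $1/(p-1)$. ∎

*Proof of Theorem 5.* Factor $\mathsf C(w-w')=\sigma(w)\sigma(w')^*$ and use the construction of Appendix A.2. Then B1(a) holds with $A=I-\mathsf C(z)$, where $z=w-w'$.

In the Fourier integral for $A$, replacing $(1+|k|^2)^{-(d+\xi)/2}$ by $|k|^{-d-\xi}$ changes the result by $O(|z|^2)$, since $1-\cos(k\cdot z)\le|k|^2|z|^2$. The new matrix is isotropic and homogeneous of degree $\xi$, so it equals $\alpha|z|^\xi I+\alpha'|z|^{\xi-2}zz^\top$ with $\alpha>0$. Its columns are curl-free, which forces $\alpha'=\xi\alpha$. This is B1(b) with $e_y=0$.

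The difference of two conditionally independent particles has generator $\operatorname{Tr}(A(z)\nabla^2)$. For $s=d/20$,

$$\operatorname{Tr}\big(A(z)\nabla^2|z|^{-s}\big)=-s\alpha\big(d+\xi-(s+2)(1+\xi)\big)|z|^{\xi-s-2}+O(|z|^{-s})\le C|z|^{-s},$$

because $3s+4\le d$. After localization, Grönwall's lemma gives $\mathbb E|U_t-U_t'|^{-s}\le e^{Ct}\,\mathbb E|U_0-U_0'|^{-s}$. The right-hand side is finite because the initial density is bounded. Thus B1(c) holds, and Theorem 9 applies. ∎
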